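\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Sharp Convergence Time of Alternating Minimization for Rank One Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the worst-case number of iterations that alternating minimization needs to complete a positive rank-one $n\times n$ matrix. If the graph of revealed entries is connected with degrees at most $\Delta\ge 3$, and the factors and the starting point have entries in $[b,1/b]$, the worst-case time to shrink the projective error by any factor $\epsilon\le 1/2$ is
$\Theta\big(n\Delta b^{-12}+n^2\Delta b^{-8}\log(1/\epsilon)\big)$.
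This answers a question of Liu and Olshevsky, who bounded only the asymptotic rate. We also sharpen their bound on that rate to one with the optimal constant. The proof rests on a cubic Lyapunov function.
\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{I}{n} matrix completion one sees some entries of a low rank matrix and must infer the others. Convex relaxation solves the problem under suitable sampling assumptions \cite{candes}, but large instances are often handled by alternating minimization. This method stores two factors and repeatedly refits one of them by least squares while holding the other fixed. Its standard guarantees \cite{jain,hardt} require randomly placed observations and a carefully chosen starting point.

For a fixed pattern of observations and a cold start, the running time has been unknown even in rank one. Gamarnik and Misra \cite{gamarnik} showed that for a positive rank-one matrix the method is a time-varying consensus iteration. They deduced a polynomial convergence time when the graph of revealed entries has bounded degree and logarithmic diameter; the bound from their argument is exponential in the diameter. Liu and Olshevsky \cite{liu} treated all connected graphs, but bounded only the asymptotic rate, with no estimate of when that rate sets in. They left a polynomial convergence time as their main open question, and identified the lack of a Lyapunov function as the obstacle.

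We give such a function and use it to prove a polynomial convergence time for every connected graph and every accuracy. Matching examples show that the bound has the right dependence on the size of the matrix, the degree, the range of the entries and the accuracy.

Among related results, rank-one completion on deterministic graphs has been solved by a gradient method in the symmetric case \cite{ma} and by semidefinite programming \cite{cosse}. Alternating least squares has been analyzed locally in \cite{oseledets}, and from a random start, for Gaussian measurements of a rank-one matrix, in \cite{lee}. Sinkhorn scaling is a different alternating iteration on a bipartite graph, and global bounds in terms of a spectral gap are known for it \cite{qu,he}. Its potential is convex in logarithmic coordinates, whereas the least squares cost studied here is not.

\subsection{Alternating Minimization in Rank One}

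Let $n\ge2$ and $M=\alpha\beta^T$, where $\alpha,\beta\in\mathbb{R}^n$ have positive entries. The set $\mathcal{E}\subset[n]\times[n]$ of revealed positions is the edge set of a bipartite graph $\mathcal{G}$ whose two sides are the rows and the columns. We write $i\sim j$ for adjacency and always assume that $\mathcal{G}$ is connected. It has $m=|\mathcal{E}|$ edges, diameter $d$ and degrees at most $\Delta$, so $m\le n\Delta$ and $d<2n$.

Starting from a positive vector $y_0$, the method minimizes $\sum_{(i,j)\in\mathcal{E}}(x_iy_j-M_{ij})^2$ over $x$ and over $y$ in turn:
\begin{equation}\label{eq:vls}
x_{i,t+1}=\frac{\sum_{j\sim i}M_{ij}y_{j,t}}{\sum_{j\sim i}y_{j,t}^2},\qquad
y_{j,t+1}=\frac{\sum_{i\sim j}M_{ij}x_{i,t+1}}{\sum_{i\sim j}x_{i,t+1}^2}.
\end{equation}
This is the Vertex Least Squares algorithm of \cite{gamarnik}. Put $u_{i,t}=x_{i,t}/\alpha_i$ and $v_{j,t}=y_{j,t}/\beta_j$. For $0<b<1$, call an instance \emph{$b$-bounded} if all entries of $\alpha$, $\beta$ and $y_0$ lie in $[b,1/b]$. On such instances $u_t$ tends to a constant vector $u^*$. The asymptotic rate $\gamma_{\rm asym}$ is the supremum of $\limsup_t\|u_t-u^*\|_2^{1/t}$ over the allowed starting points. The result that we improve is the following.

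\begin{theorem}[Main theorem of \cite{liu}]\label{thm:old}
For $b$-bounded instances, $\gamma_{\rm asym}<1-\dfrac{b^{12}}{n(n-1)\Delta}$.
\end{theorem}

The factors are determined only up to scale, so we measure the error projectively. For a positive vector $z$ let $h(z)=\ln(\max z/\min z)$. Then $h(v_t)$ is the Hilbert projective distance from $y_t$ to $\beta$. By Lemma \ref{lem:basic}(a) below it is nonincreasing, and it controls every entry, revealed or not:
\[
\big|\ln (x_{i,t+1}y_{j,t+1}/M_{ij})\big|\le h(v_t)\qquad\text{for all }i,j\in[n].
\]
The \emph{convergence time} is $T(\epsilon)=\min\{t\ge0: h(v_t)\le\epsilon\, h(v_0)\}$.

\subsection{Contributions and Outline}

For every $b$-bounded instance and every $0<\epsilon<1$ we prove
\begin{equation}\label{eq:headline}
T(\epsilon)\le \frac{65\,m}{b^{12}}+\frac{md}{b^{8}}\Big(6+\frac14\ln\frac1\epsilon\Big),
\qquad
\gamma_{\rm asym}\le 1-\frac{4b^8}{md}.
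\end{equation}
The first inequality settles the question of \cite{liu}. The second implies Theorem \ref{thm:old}, since $md<2n^2\Delta$.

Both follow from Theorem \ref{thm:main}, which covers arbitrary positive data. That theorem also bounds the convergence time of each instance in terms of its own spectral gap. On expanders with $b$ fixed this gives $T(\epsilon)=O(\log(n/\epsilon))$, where \cite{gamarnik} gives a power of $n$. Along the way we show that the relative squared residual on the revealed entries is at most $16b^{-4}/t$, whatever the size and shape of the graph.

Section II constructs the Lyapunov function and derives the rates at which the cost decreases. Section III proves the upper bound. Section IV shows that the resulting worst-case time is optimal up to absolute constants, and that the constant $4$ in (\ref{eq:headline}) cannot be increased. Section V concludes.

\section{A Lyapunov Function for the Iteration}

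We first write the two updates as one recursion. Draw an edge $(i,j)\in\mathcal{E}$ with probability $M_{ij}^2/W$, where $W=\sum_{\mathcal{E}}M_{ij}^2$, and let $\E$ denote expectation. A vector indexed by rows or by columns becomes a random variable when evaluated at the corresponding endpoint. Let \emph{side $k$} mean the columns for even $k$ and the rows for odd $k$, and let $\E_k$ be conditional expectation given the endpoint on side $k$. Set
\[
z_{2t}=v_t,\qquad z_{2t+1}=u_{t+1}\qquad(t\ge0),
\]
so that $z_k$ is a function on side $k$. Then (\ref{eq:vls}) reads
\begin{equation}\label{eq:rec}
z_{k+1}=\frac{\E_{k+1}[z_k]}{\E_{k+1}[z_k^2]}.
\end{equation}
Define
\[
r_k=z_kz_{k+1},\qquad e_k=r_k-1,\qquad f_k=\E[e_k^2],\qquad h_k=h(z_k).
\]
Thus $r_k$ is the ratio of a fitted entry to the true one, and $Wf_k$ is the least squares cost. Equation (\ref{eq:rec}) is equivalent to the normal equations
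\begin{equation}\label{eq:normal}
\E[z_ke_k\phi]=0\qquad\text{for every function $\phi$ on side $k+1$}.
\end{equation}

Part (a) of our first lemma is the averaging property found in \cite{gamarnik}. The other parts are the usual orthogonality relations of least squares.

\begin{lemma}\label{lem:basic}
For every $k\ge0$:

(a) $\min z_k\le 1/z_{k+1}\le\max z_k$. Hence $h_{k+1}\le h_k$ and $\min z_k\le z_{k+2}\le\max z_k$.

(b) $\E[r_k^2]+f_k=1$.

(c) $f_k-f_{k+1}=\E[(e_k-e_{k+1})^2]$.
\end{lemma}

\begin{proof}
By (\ref{eq:rec}), each value of $1/z_{k+1}$ is a weighted average of values of $z_k$, which gives (a). Taking $\phi=z_{k+1}$ in (\ref{eq:normal}) gives $\E[r_ke_k]=0$, and (b) follows from $r_k-e_k=1$. Finally, $e_k-e_{k+1}=z_{k+1}(z_k-z_{k+2})$ is orthogonal to $e_{k+1}$ by (\ref{eq:normal}) at index $k+1$. This is (c).
\end{proof}

The operator $P=\E_1\E_0$ on row functions is the limiting reversible consensus matrix of \cite{liu}. The maps $\E_0$ and $\E_1$ between the two sides are adjoint contractions. So $P$ and the operator $\E_0\E_1$ on column functions have the same eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_n\ge0$. Our bounds use three parameters:
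\[
R=\frac{\max v_0}{\min v_0},\qquad
\kappa=\frac{W}{\min_{\mathcal{E}}M_{ij}^2},\qquad
\tau=\frac1{1-\lambda_2}.
\]
Every edge has probability at least $1/\kappa$, and $\kappa\ge m\ge\max\{3,d\}$. For $b$-bounded instances,
\begin{equation}\label{eq:bpar}
R\le b^{-4},\qquad \kappa\le mb^{-8}.
\end{equation}
The next lemma records standard facts about random walks on graphs; path estimates of this kind appear in \cite{landau}. We write $\osc\phi=\max\phi-\min\phi$.

\begin{lemma}\label{lem:graph}
We have $1\le\tau\le\kappa d/4$. If $\phi$ and $\psi$ are functions on opposite sides, then
\[
(\osc\phi)^2\le\kappa d\,\E[(\phi-\psi)^2],\qquad \Var\phi\le\tau\,\E[(\phi-\psi)^2].
\]
\end{lemma}

\begin{proof}
Join a maximizer of $\phi$ to a minimizer by a shortest path. The sum of $|\phi-\psi|$ over its at most $d$ edges is at least $\osc\phi$, so Cauchy--Schwarz gives the first inequality. If $\phi$ lives on side $k$ and has mean zero, then
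\[
\E[(\phi-\psi)^2]\ge\E[\phi^2]-\E[(\E_{k+1}\phi)^2]\ge(1-\lambda_2)\E[\phi^2].
\]
Equality holds when $\phi$ is an eigenvector for $\lambda_2$ and $\psi=\E_{k+1}\phi$. For that pair, the first inequality and $\Var\phi\le(\osc\phi)^2/4$ give $1-\lambda_2\ge4/(\kappa d)$. The second inequality follows from the display after subtracting $\E\phi$ from both functions.
\end{proof}

The cost $f_k$ is itself decreasing, but it is almost flat when some ratios $r_k$ are near zero and the others are near one. To detect progress in that regime we add to it the cubic quantity
\[
H_k=\E[z_kz_{k+1}^2].
\]
The following lemma is the central step of the paper.

\begin{lemma}\label{lem:lyap}
Suppose that $0<A\le z_{k+1}\le B$. Then $0\le H_k\le\E[z_{k+1}]$, and
\begin{equation}\label{eq:lyap}
H_{k+2}+7Bf_{k+2}\le H_k+7Bf_k-\frac A2 f_{k+2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $u=z_{k+1}$, $v=z_{k+2}$ and $w=z_{k+3}$. We have $ue_k^2=u^2z_ke_k-ue_k$, and the first term on the right has mean zero by (\ref{eq:normal}). Therefore
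\begin{equation}\label{eq:id1}
\E[u]-H_k=\E[ue_k^2],
\end{equation}
which proves the first claim. Next, substituting $e_{k+1}=uv-1$ and $e_{k+2}=vw-1$ verifies the pointwise identity
\[
w(e_{k+2}-e_{k+1})^2-2ue_{k+2}^2
=vw^2-u+ue_{k+1}+\big((w-u)^2-2uw\big)ve_{k+2}.
\]
The last two terms have mean zero by (\ref{eq:normal}) at indices $k+1$ and $k+2$, because $u$ and $w$ both live on side $k+3$. Taking expectations and adding (\ref{eq:id1}) yields
\begin{equation}\label{eq:id2}
H_{k+2}-H_k=\E[w(e_{k+2}-e_{k+1})^2]+\E[u(e_k^2-2e_{k+2}^2)].
\end{equation}
By Young's inequality,
\[
e_k^2\le\tfrac32e_{k+2}^2+3(e_k-e_{k+2})^2
\le\tfrac32e_{k+2}^2+6(e_k-e_{k+1})^2+6(e_{k+1}-e_{k+2})^2.
\]
Both $u$ and $w$ take values in $[A,B]$ by Lemma \ref{lem:basic}(a). So Lemma \ref{lem:basic}(c) bounds the right side of (\ref{eq:id2}) by $7B(f_k-f_{k+2})-\frac A2f_{k+2}$.
\end{proof}

Summing (\ref{eq:lyap}) gives a rate that does not depend on the graph.

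\begin{corollary}\label{cor:sub}
For all $t\ge1$,
\begin{equation}\label{eq:sub}
f_{2t}=\frac{\sum_{\mathcal{E}}(x_{i,t+1}y_{j,t}-M_{ij})^2}{\sum_{\mathcal{E}}M_{ij}^2}\le\frac{16R}{t}.
\end{equation}
The sequences $u_t$ and $v_t$ converge to reciprocal positive constants. If $0<A\le z_{k+1}\le B$ and $\zeta=\lim_{s}z_{k+1+2s}$, then for all $N\ge1$,
\begin{equation}\label{eq:tail}
\frac A2\,Nf_{k+2N}\le\E[z_{k+1}]-\zeta+7Bf_k.
\end{equation}
\end{corollary}

\begin{proof}
By Lemma \ref{lem:basic}(a), the same $A$ and $B$ may be used in (\ref{eq:lyap}) at the indices $k,k+2,\dots$. Since $f_k$ is nonincreasing, for $L\ge N$ we get
\begin{equation}\label{eq:sum}
\frac A2\,Nf_{k+2N}\le\frac A2\sum_{s=1}^Lf_{k+2s}\le\E[z_{k+1}]-H_{k+2L}+7Bf_k.
\end{equation}
Take $k=0$, $A=\min z_1$ and $B=\max z_1$. The right side is at most $8B$ because $f_0\le1$, and $B/A\le R$. This proves (\ref{eq:sub}).

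It follows that $r_k\to1$ on every edge. Lemma \ref{lem:graph}, applied to $\ln z_k$ and $-\ln z_{k+1}$, gives
\begin{equation}\label{eq:hlog}
h_k^2\le\kappa d\,\E[(\ln r_k)^2],
\end{equation}
so $h_k\to0$. Along each parity of $k$, the nested intervals $[\min z_k,\max z_k]$ therefore shrink to a point, and the two points are reciprocal. In particular $H_{k+2L}\to\zeta$, and (\ref{eq:sum}) gives (\ref{eq:tail}).
\end{proof}

We now bound the right side of (\ref{eq:tail}) by a multiple of the cost, for at least one of the two sides of the graph. The result is geometric decay from any positive starting point.

\begin{lemma}\label{lem:spec}
For all $k\ge0$ and $N\ge1$, we have $f_{k+2N+1}\le 30R\tau f_k/N$.
\end{lemma}

\begin{proof}
Let $u=z_{k+1}$, $A=\min u$ and $B=\max u$. By continuity there is $\xi\in[A,B]$ for which $\chi=(u-\xi)/(u+\xi)$ has mean zero. The function $\psi=(1-\xi z_k)/(1+\xi z_k)$ lives on the opposite side, and
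\[
|\chi-\psi|=\frac{2\xi|e_k|}{(u+\xi)(1+\xi z_k)}\le2|e_k|.
\]
Lemma \ref{lem:graph} gives $\E[\chi^2]\le4\tau f_k$. From the identities
\[
u=\xi+2\xi\chi+(u+\xi)\chi^2,\qquad
\frac1u=\frac1\xi-\frac{2\chi}\xi+\Big(\frac1u+\frac1\xi\Big)\chi^2
\]
we obtain
\[
\E[u]\le\xi+8B\tau f_k,\qquad \E[1/u]\le1/\xi+8\tau f_k/A.
\]

Let $\zeta=\lim_sz_{k+1+2s}$. If $\zeta\ge\xi$, then (\ref{eq:tail}) gives $\frac A2Nf_{k+2N}\le B(8\tau+7)f_k$.

Suppose instead that $\zeta<\xi$. By (\ref{eq:rec}) and Jensen's inequality, $z_{k+2}\le1/\E_k[u]\le\E_k[1/u]$, so $\E[z_{k+2}]\le\E[1/u]$. Apply (\ref{eq:tail}) at index $k+1$, with the interval $[1/B,1/A]$ and the limit $1/\zeta>1/\xi$. This gives $\frac1{2B}Nf_{k+2N+1}\le(8\tau+7)f_k/A$.

In both cases $Nf_{k+2N+1}\le2(B/A)(8\tau+7)f_k\le30R\tau f_k$.
\end{proof}

Once every revealed entry is fitted within a constant factor, the dependence on $R$ disappears. The last lemma of this section expresses this through inequalities of Polyak--{\L}ojasiewicz type \cite{polyak}. Put $\eta_k=\sqrt{\kappa f_k}$, so that $|e_k|\le\eta_k$ on every edge.

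\begin{lemma}\label{lem:warm}
If $\eta_k\le1/2$, then
\begin{align}
f_k-f_{k+1}&\ge\Big(\frac{1-\eta_k}{1+\eta_k}\Big)^2\frac{f_k}\tau,\label{eq:w1}\\
h_k^2\,(f_k-f_{k+1})&\ge f_k^2,\label{eq:w2}\\
h_k^2&\le2\kappa d\,f_k.\label{eq:w3}
\end{align}
\end{lemma}

\begin{proof}
If $f_k=0$, then $f_{k+1}=h_k=0$ and there is nothing to prove. Otherwise fix $\eta\in[\eta_k,1/2]$ and let $g=-\ln(1-\eta)/\eta$. On $r>0$, the function $\frac{\ln r}{r-1}=\int_0^1\frac{ds}{1-s+sr}$ is decreasing, and $\frac{r\ln r}{r-1}$ is increasing. Since $r_k\ge1-\eta$,
\begin{equation}\label{eq:logs}
|\ln r_k|\le g|e_k|,\qquad r_ke_k\ln r_k\ge(1-\eta)g\,e_k^2.
\end{equation}
Let $\phi=\ln z_k-c$ for a constant $c$. The function $\ln r_k-\phi$ lives on side $k+1$, so (\ref{eq:normal}) gives $\E[r_ke_k(\ln r_k-\phi)]=0$. At index $k+1$, it gives $\E[r_ke_{k+1}\phi]=0$. Hence
\[
\E[r_ke_k\ln r_k]=\E[r_k\phi\,(e_k-e_{k+1})].
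\]
By (\ref{eq:logs}), Cauchy--Schwarz and Lemma \ref{lem:basic}(c),
\begin{equation}\label{eq:pl}
(1-\eta)^2g^2f_k^2\le\E[r_k^2\phi^2]\,(f_k-f_{k+1}).
\end{equation}

First take $\eta=\eta_k$ and $c=\E[\ln z_k]$. Lemma \ref{lem:graph} gives $\E[\phi^2]\le\tau\E[(\ln r_k)^2]\le\tau g^2f_k$. As $r_k\le1+\eta_k$, (\ref{eq:w1}) follows from (\ref{eq:pl}).

Next take $\eta=1/2$, so that $g=2\ln2$ and $1<g^2<2$, and let $c$ be the midpoint of the range of $\ln z_k$. Then $\E[r_k^2\phi^2]\le h_k^2/4$ by Lemma \ref{lem:basic}(b), and (\ref{eq:pl}) gives (\ref{eq:w2}). With the same $g$, (\ref{eq:hlog}) and (\ref{eq:logs}) give (\ref{eq:w3}).
\end{proof}

\section{An upper bound on the convergence time}

Corollary \ref{cor:sub} and Lemma \ref{lem:spec} each bound the time needed to reach the range of Lemma \ref{lem:warm}. Combining the two phases gives the main result.

\begin{theorem}\label{thm:main}
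Let $\mathcal{G}$ be connected, and let $\alpha$, $\beta$ and $y_0$ be positive. For every $0<\epsilon<1$,
\begin{equation}\label{eq:main}
T(\epsilon)\le\tau\ln\frac1\epsilon+\min\big\{65R\kappa+6\kappa d,\ \ 300R\tau\ln\kappa\big\}.
\end{equation}
Moreover $\limsup_t\|u_t-u^*\|_2^{1/t}\le\lambda_2\le1-4/(\kappa d)$. In particular, every $b$-bounded instance satisfies (\ref{eq:headline}).
\end{theorem}

\begin{proof}
We may assume $h_0>0$, since otherwise the first update is exact. Let $t_0$ be any time with $f_{2t_0}\le1/(4\kappa)$. Lemma \ref{lem:warm} applies for all $k\ge2t_0$. For these $k$, (\ref{eq:w1}) gives $f_{k+1}\le(1-\frac1{9\tau})f_k$, and so
\[
\sum_{k\ge2t_0}\eta_k\le\frac{1/2}{1-\exp(-1/(18\tau))}\le\frac{1+18\tau}2\le10\tau.
\]
Since $(\frac{1-\eta}{1+\eta})^2\ge1-4\eta$, (\ref{eq:w1}) also gives
\begin{equation}\label{eq:step}
f_{k+1}\le\Big(1-\frac{1-4\eta_k}\tau\Big)f_k.
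\end{equation}
Multiplying these inequalities and using (\ref{eq:w3}), we find that for $t\ge s\ge t_0$,
\begin{equation}\label{eq:decay}
h_{2t}\le\sqrt{2\kappa d\,f_{2s}}\;\exp\Big(20-\frac{t-s}\tau\Big).
\end{equation}

For the first term of the minimum, take $t_0=\lceil64R\kappa\rceil$, which is allowed by (\ref{eq:sub}), and $s=t_0+\lceil\kappa d\rceil$. We use (\ref{eq:w2}) as in the analysis of convex block descent \cite{beck}. If $f_{2s}>0$, then for $2t_0\le k<2s$,
\[
\frac1{f_{k+1}}-\frac1{f_k}\ge\frac{f_k-f_{k+1}}{f_k^2}\ge\frac1{h_0^2}.
\]
Thus $f_{2s}\le h_0^2/(2\kappa d)$, and (\ref{eq:decay}) yields
\[
T(\epsilon)\le\lceil64R\kappa\rceil+\lceil\kappa d\rceil+\Big\lceil\tau\Big(20+\ln\frac1\epsilon\Big)\Big\rceil
\le65R\kappa+6\kappa d+\tau\ln\frac1\epsilon,
\]
because $20\tau\le5\kappa d$ and $3\le R\kappa$.

For the second term, apply Lemma \ref{lem:spec} with $N=\lceil60R\tau\rceil$. It shows that $f_{2t}$ is at least halved in every $N+1\le62R\tau$ iterations. As $f_0\le1$, we may take $s=t_0\le62R\tau\lceil\log_2(4\kappa)\rceil$. The vector $z_1$ minimizes the cost given $z_0$. Comparing it with the constant vector $2/(\min z_0+\max z_0)$ gives
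\[
f_{2s}\le f_0\le\Big(\frac{R-1}{R+1}\Big)^2=\tanh^2(h_0/2)\le h_0^2/4.
\]
Since $d\le\kappa$, the square root in (\ref{eq:decay}) is at most $\kappa h_0$. Hence
\[
T(\epsilon)\le62R\tau\lceil\log_2(4\kappa)\rceil+\tau(21+\ln\kappa)+\tau\ln\frac1\epsilon.
\]
For $\kappa\ge3$ we have $\lceil\log_2(4\kappa)\rceil\le4.2\ln\kappa$ and $21+\ln\kappa\le21\ln\kappa$. This proves (\ref{eq:main}).

It remains to bound the asymptotic rate. For a positive vector $z$ and any $c\in[\min z,\max z]$,
\begin{equation}\label{eq:norms}
\tfrac12(\min z)\,h(z)\le\|z-c\mathbf{1}\|_2\le\sqrt n\,(\max z)\,h(z).
\end{equation}
Together with $h_{2t}\le h(u_t)\le h_{2t-2}$, this shows that $\|u_t-u^*\|_2$ and $h_{2t}$ have the same exponential rate. Since $\eta_k\to0$, (\ref{eq:step}) and (\ref{eq:w3}) give $\limsup_th_{2t}^{1/t}\le\lambda_2$, an inequality obtained in \cite{liu} by a joint spectral radius argument. Lemma \ref{lem:graph} bounds $\lambda_2$ and $\tau$, and (\ref{eq:bpar}) then gives (\ref{eq:headline}).
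\end{proof}

\noindent\emph{Remark:} The Euclidean error considered in \cite{liu} costs only a logarithm more. Let $v^*=\lim_t v_t$. By (\ref{eq:norms}), $\|v_t-v^*\|_2\le\epsilon\|v_0-v^*\|_2$ whenever $t\ge T(\epsilon/(2R\sqrt n))$. The corresponding bound for $u_t$ follows by applying the theorem to $M^T$ with starting point $x_1$.

\medskip
\noindent\emph{Remark:} Let $\tau_0$ be the value of $\tau$ for the all-ones matrix on the same graph. For a $b$-bounded instance the weights $M_{ij}^2$ lie in $[b^4,b^{-4}]$. Since $\tau$ is the best constant in the variance inequality of Lemma \ref{lem:graph}, we get $\tau\le b^{-8}\tau_0$. On expanders $\tau_0$ is bounded, so for fixed $b$ the second term of the minimum gives $T(\epsilon)=O(\log(n/\epsilon))$.

\section{Matching lower bounds}

We first show that, for every $M$ and $\mathcal{G}$, the coefficient of $\ln(1/\epsilon)$ in (\ref{eq:main}) is within one of the best possible.

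\begin{lemma}\label{lem:local}
Suppose that $\lambda_2>0$, and let $0<\epsilon<1$. There are starting points $y_0$ arbitrarily close to $\beta$ for which $h(v_t)^{1/t}\to\lambda_2$ and $T(\epsilon)\ge(\tau-1)\ln(1/\epsilon)$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_2$, $\|\phi\|^2=\E[\phi^2]$ and $w_t=\ln v_t-\E[\ln v_t]$. Rescaling $v_t$ rescales $v_{t+1}$ by the same factor, so $w_{t+1}$ is a smooth function of $w_t$. Expanding (\ref{eq:rec}) gives $\ln z_{k+1}=-\E_{k+1}[\ln z_k]+O(\|\ln z_k\|^2)$. Hence there is a constant $C$ such that
\[
\|w_{t+1}-\E_0\E_1w_t\|\le C\|w_t\|^2\qquad\text{whenever }\|w_t\|\le1.
\]
On mean-zero column functions, $\E_0\E_1$ has norm $\lambda$. Let $\phi$ be a unit eigenvector for $\lambda$, and take $v_0=\exp(\theta\phi)$ with $0<\theta\le1/2$. If $\|w_s\|\le2\theta\lambda^s$ for all $s<t$, then
\[
\|w_t-\theta\lambda^t\phi\|\le\sum_{s<t}\lambda^{t-1-s}\,4C\theta^2\lambda^{2s}\le\frac{4C\theta}{\lambda(1-\lambda)}\,\theta\lambda^t.
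\]
For small $\theta$, induction shows that this holds for every $t$. Since $h(v_t)=\osc w_t$, we get $h(v_t)=(1+O(\theta))\lambda^th(v_0)$ uniformly in $t$, which gives the limit. For small $\theta$ it also gives $h(v_t)>\epsilon h(v_0)$ at each of the finitely many $t$ with $\lambda^t>\epsilon$. So $T(\epsilon)\ge\ln(1/\epsilon)/\ln(1/\lambda)$. Finally, $\ln(1/\lambda)\le1/\lambda-1=1/(\tau-1)$.
\end{proof}

Our examples are weighted dumbbells, a classical shape for slow random walks \cite{landau}. For even integers $2\le q\le p$, a \emph{$(p,q)$-block} has $p$ rows and $p$ columns, both indexed modulo $p$, with row $i$ adjacent to columns $i,\dots,i+q-1$. It is connected and $q$-regular. The first example has a small spectral gap.

\begin{lemma}\label{lem:gap}
Let $n=2p+\ell$ with $\ell\ge1$, and let $0<a<1$. Take two $(p,q)$-blocks, and join a row of the first to a column of the second by a path through $2\ell$ new vertices. Let $\alpha$ and $\beta$ equal $1/a$ on the blocks and $a$ on the new vertices. Then the degrees are at most $q+1$, and
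\[
\tau\ge\tfrac12\,pq(2\ell-1)\,a^{-8}.
\]
\end{lemma}

\begin{proof}
Consider the function on the vertices that equals $-1$ on the first block and the first new vertex, equals $1$ on the second block and the last new vertex, and is linear along the path between them. Let $\phi$ and $\psi$ be its restrictions to the rows and the columns. Each block has total weight $pqa^{-4}$, so $W\Var\phi\ge2pqa^{-4}$. Also $W\,\E[(\phi-\psi)^2]=4a^4/(2\ell-1)$. Now apply Lemma \ref{lem:graph}.
\end{proof}

The second example has a long initial plateau, which the asymptotic rate does not detect. After one step, two heavy blocks are each fitted exactly, but at very different scales. Only one light edge pulls the scales together.

\begin{lemma}\label{lem:plateau}
Let $2\le q\le p$ be even, $n\ge2p+1$ and $nb^4\le10^{-4}$. There is a $b$-bounded $n\times n$ instance with degrees at most $q+1$ for which
\[
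T(1/2)\ge\frac{pq}{9216\,b^{12}}.
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Put
\[
\mu=\frac2{b^2+b^{-2}},\qquad \nu=\frac{1+b^{-2}}2,\qquad\text{so that}\quad\frac\mu\nu\le4b^4.
\]
Take two $(p,q)$-blocks with $\alpha=1/b$ on all their rows. In both blocks, the even columns are \emph{light}, with $\beta=b$, and the odd columns are \emph{heavy}, with $\beta=1/b$. Add a row $i_0$ with $\alpha_{i_0}=b$ and three neighbors: a light column $j_1$ of the first block, a light column $j_2$ of the second block, and a new column $j_0$ with $\beta_{j_0}=(1-b^2+\mu b^2)/b$. To reach size $n$, attach to one row of the second block a path made of $n-2p-1$ new columns and as many new rows, with $\beta=\nu b$ and $\alpha=1$. Let $y_0$ equal $1/b$ on the light columns of the first block and $b$ elsewhere. This instance is $b$-bounded and has degrees at most $q+1$.

Call $(i_0,j_2)$ the \emph{bridge}. Deleting it leaves two components, $\mathcal{G}_1\ni i_0$ and $\mathcal{G}_2\ni j_2$. The bridge has weight $M_{i_0j_2}^2=b^4$, and no edge has smaller weight. So at each of its endpoints, the other edges carry at least half of the weight. Let $\rho_k$ be the value of $r_k$ on the bridge, and let $F_k=Wf_k$.

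\emph{The first step.} We have $u_{i,1}=\sum_{j\sim i}\beta_jy_{j,0}/\sum_{j\sim i}y_{j,0}^2$, and each block row has $q/2$ light and $q/2$ heavy neighbors. It follows that $z_1=\mu$ on the rows of $\mathcal{G}_1$ and $z_1=\nu$ on the rows of $\mathcal{G}_2$. For the row $i_0$, this is the identity $(2+\mu b^2)/(b^{-2}+2b^2)=\mu$.

The column vector equal to $1/\mu$ on $\mathcal{G}_1$ and $1/\nu$ on $\mathcal{G}_2$ fits every edge except the bridge. Since $z_2$ is optimal, $F_1\le b^4(1-\mu/\nu)^2\le b^4$. At the column $j_2$ we have $z_2\le(\E_2[z_1^2])^{-1/2}\le\sqrt2/\nu$, so $\rho_1\le36b^4$.

\emph{The plateau.} Let $N=pq/(4608\,b^{12})$. Suppose that $1\le k\le N$ and that $\rho_s\le36b^4$ for $1\le s\le k$. Let $\psi$ be the function on the vertices obtained from the pair $z_k,z_{k+1}$ by taking the logarithm on the rows and minus the logarithm on the columns. Then $\ln r_k=\psi(i)-\psi(j)$ on each edge $(i,j)$. We claim that
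\begin{equation}\label{eq:claim}
|\psi-\ln\mu|\le\tfrac12\ \text{ on }\mathcal{G}_1,\qquad
|\psi-\ln\nu|\le\tfrac12\ \text{ on }\mathcal{G}_2,\qquad
\rho_{k+1}\le36b^4.
\end{equation}

For $1\le s\le k$, the bridge contributes at least $b^4-72b^8$ to $F_s$, while $F_s\le b^4$. Therefore
\begin{equation}\label{eq:budget}
F_1-F_k\le72b^8,\qquad \sum_{\text{edges other than the bridge}}e_s^2\le72b^4.
\end{equation}
In particular $r_s\ge1/2$ off the bridge. The logarithm is $2$-Lipschitz on $[1/2,\infty)$. Summing along a path with fewer than $2n$ edges, we see that the oscillation of $\psi$ on each component is at most $2\sqrt{2n\cdot72b^4}\le1/4$.

Fix one of the two blocks. For odd $s$, let $\sigma_s$ be the average of $\ln z_s$ over its $p$ rows. The block has $pq/2$ edges of weight $b^{-4}$, namely $q/2$ at each row. On every edge, $\ln z_{s+2}-\ln z_s=\ln r_{s+1}-\ln r_s$. Averaging over those $pq/2$ edges and using Lemma \ref{lem:basic}(c), we get
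\[
(\sigma_{s+2}-\sigma_s)^2\le\frac{8b^4}{pq}\,(F_s-F_{s+1})\qquad\text{for odd }s\le k-1.
\]
There are at most $k/2$ such $s$. If $k'$ is the odd member of $\{k,k+1\}$, then Cauchy--Schwarz and (\ref{eq:budget}) give
\[
(\sigma_{k'}-\sigma_1)^2\le\frac k2\cdot\frac{8b^4}{pq}\cdot72b^8\le\frac1{16}.
\]
Here $\sigma_{k'}$ is an average of values of $\psi$ on the block, and $\sigma_1$ is $\ln\mu$ or $\ln\nu$. With the oscillation bound, this proves the first two parts of (\ref{eq:claim}).

They imply $\rho_k\le\exp(1)\mu/\nu\le12b^4$. At the endpoint of the bridge on side $k$ we have $\E_k[r_k^2]\ge\frac12\cdot\frac14$. So (\ref{eq:rec}) gives, at that endpoint,
\[
\frac{\rho_{k+1}}{\rho_k}=\frac{z_{k+2}}{z_k}=\frac{\E_k[r_k]}{\E_k[r_k^2]}\le(\E_k[r_k^2])^{-1/2}<3.
\]
This completes (\ref{eq:claim}), which by induction holds for all $1\le k\le N$.

Consequently, for $1\le t\le N/2$,
\[
h(v_t)\ge\ln(\nu/\mu)-1\ge\ln b^{-4}-\ln4-1>\tfrac12\ln b^{-4}=\tfrac12h(v_0),
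\]
where we used $b^{-4}\ge10^4$. Hence $T(1/2)\ge N/2$.
\end{proof}

Let $T^*(n,\Delta,b,\epsilon)$ be the supremum of $T(\epsilon)$ over all $b$-bounded $n\times n$ instances whose graph is connected with degrees at most $\Delta$.

\begin{theorem}\label{thm:sharp}
(a) For $n\ge6$, $3\le\Delta\le n$, $0<b<1$ and $0<\epsilon\le1/2$,
\[
T^*(n,\Delta,b,\epsilon)=\Theta\Big(\frac{n\Delta}{b^{12}}+\frac{n^2\Delta}{b^8}\ln\frac1\epsilon\Big),
\]
with absolute implied constants.

(b) For every $0<b<1$, the bound $\gamma_{\rm asym}\le1-4b^8/(md)$ fails for some $b$-bounded instance if $4$ is replaced by any larger constant.
\end{theorem}

\begin{proof}
(a) The upper bound is (\ref{eq:headline}) with $m\le n\Delta$ and $d<2n$. For the lower bound, let $p=2\lfloor n/6\rfloor$, and let $q$ be the largest even integer not exceeding $\min\{p,\Delta-1\}$. Then $p\ge n/6$, $q\ge\Delta/6$ and $\ell=n-2p\ge n/3$.

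For $b<a<1$, the instance of Lemma \ref{lem:gap} has $\tau\ge\max\{2,\,n^2\Delta a^{-8}/216\}$. It is $b$-bounded for every $y_0$ close enough to $\beta$. Applying Lemma \ref{lem:local} and letting $a\downarrow b$ gives
\[
T^*\ge\frac{n^2\Delta}{432\,b^8}\ln\frac1\epsilon.
\]
If $nb^4>10^{-4}$, then $n\Delta b^{-12}<10^4n^2\Delta b^{-8}$, and this bound suffices. Otherwise Lemma \ref{lem:plateau} gives in addition $T^*\ge n\Delta b^{-12}/(36\cdot9216)$, and we average the two bounds.

(b) Take $p=q=\ell$ and $b<a<1$ in Lemma \ref{lem:gap}. Then $m=2p^2+2p+1$ and $d\le2p+5$. By Lemma \ref{lem:local} and (\ref{eq:norms}), $\gamma_{\rm asym}\ge\lambda_2$. Hence
\[
(1-\gamma_{\rm asym})\,md\le\frac{2a^8(2p^2+2p+1)(2p+5)}{p^2(2p-1)}.
\]
The right side tends to $4b^8$ as $p\to\infty$ and $a\downarrow b$.
\end{proof}

\section{CONCLUSIONS}

Alternating minimization completes a $b$-bounded rank-one matrix on any connected graph in time polynomial in $n$, $1/b$ and $\log(1/\epsilon)$. Its worst-case time has two parts: a plateau of length $\Theta(n\Delta b^{-12})$, and a geometric phase with time constant $\Theta(n^2\Delta b^{-8})$. The plateau dominates when $b^{-4}$ is much larger than $n\log(1/\epsilon)$, so the asymptotic rate alone does not determine the running time.

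Our analysis assumes exact observations and positive factors. Both assumptions enter through Lemma \ref{lem:basic}(a), which keeps the iterates in a fixed positive interval. We do not know whether the Lyapunov function has a useful analogue for noisy entries or for higher rank, where this confinement is no longer available.

\end{document}
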